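\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Domain Generalization by Learning the Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In domain generalization, a learner sees labeled samples from several source distributions and must predict on a new distribution from an unlabeled sample.
Tailored methods exist when the kind of shift between distributions is known.
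We show that this knowledge can be replaced by data whenever the family of possible distributions is closed under mixing, as it is for covariate shift, label shift, latent subgroup shift and empirical Bayes models.
For densities bounded above and below, one algorithm attains, up to a constant factor, the pointwise minimax risk of an oracle that knows the family.
It needs polynomially many source domains and two examples from each.
Up to logarithmic factors, we determine the number of domains required on finite input spaces, and the minimax rate in all three sample sizes for smooth and stable families.
Without closure under mixing, exponentially many domains can be necessary.
\end{abstract}

\section{Introduction}

A predictor is often used on a population that differs from those it was trained on.
Domain generalization~\citep{blanchard2011,muandet2013,blanchard2021} models this by drawing $N$ \textit{source} distributions and one \textit{target} distribution from a common \textit{environment}.
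The learner receives $n$ labeled examples from each source and $m$ unlabeled inputs from the target, and has to predict labels on the target.

Unlabeled inputs help only if the marginal distribution of the inputs says something about the labels.
There are two established ways to supply such a link.
Domain adaptation postulates a kind of shift, such as covariate or label shift, and designs a method for it.
Marginal transfer learning postulates that the predictor is a regular function of the marginal, and learns that function.
For the second approach, \citet{blanchard2021} prove consistency, and \citet{holzleitner2023} ask for the worst-case sample complexity and derive a bound under a linear Ansatz.
Neither work gives lower bounds.

We study the question of \textit{whether the shift itself can be learned, so well that the learner matches an oracle which is told the shift, and how many domains and examples this takes}.

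Our answer rests on one property that many standard shifts share: a mixture of two possible domains is again a possible domain.
We assume no parametric form, linearity or smoothness for the map from marginals to predictors.
Closure under mixing alone implies that a ratio of two linear functional regressions is nearly optimal, and these regressions can be learned.
The results are as follows.
\begin{itemize}
\item One algorithm competes, up to a constant factor, with the oracle of every mixture-closed family with densities bounded above and below (Theorem~\ref{thm:oracle}). For classification on finite spaces, the density bounds can be dropped (Theorem~\ref{thm:class}).
\item On $K$ input values, matching an oracle of risk $\varepsilon$ takes of order $m+K^2(n+m)/(n^2\varepsilon)$ domains, up to logarithms, when $\max(K,1/\varepsilon)\lesssim m\le K/\varepsilon$ (Theorem~\ref{thm:finite}).
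\item For smooth and stable families, we determine the minimax rate for all $N$, $n\ge2$ and $m$, up to a factor $\log^2(2N)$ (Theorem~\ref{thm:smooth}).
\item Exponentially many domains can be needed if closure under mixing is dropped, or if the pointwise benchmark is replaced by an integrated one (Theorem~\ref{thm:exp}).
\end{itemize}

\section{Background on Domain Generalization}

\subsection{Domain Generalization}

Let $(\X,\diff x)$ be a probability space of inputs, and let labels lie in $[-1,1]$.
A domain is a distribution $P$ of $(x,y)$, with marginal $P_\X$, marginal density $p$ and regression function $f_P$.
The domains $P^{(1)},\ldots,P^{(N)},P^T$ are drawn independently from the environment $E$, and the examples are drawn independently from their domains.

An algorithm turns the source samples into a \textit{model} $g$, which maps the empirical target marginal $\widehat P^T_\X$ to a predictor $\X\to[-1,1]$.
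Its risk is $\mathcal E^m(g):=\Ex\,(g(\widehat P_\X^T)(x)-y)^2$, where $(x,y)$ is a fresh example from $P^T$.
For $m=\infty$ the model receives $P_\X^T$ itself, and $\mathcal E^\infty$ is the \textit{idealized risk}.
It is minimized by $g^*(P_\X):=\Ex[f_P\mid P_\X]$.
We bound the excess risk
\begin{align}\label{eq:excess}
\Delta_m(g):=\mathcal E^m(g)-\inf_h\mathcal E^\infty(h)=\Ex\int\big(g(\widehat P_\X^T)-g^*(P_\X^T)\big)^2\diff P_\X^T .
\end{align}

\subsection{Marginal Transfer and Functional Regression}

\citet{blanchard2011,blanchard2021} learn $g^*$ with a kernel on pairs $(P_\X,x)$.
\citet{holzleitner2023} assume that $f_P$ is, up to noise, a linear function of the kernel mean embedding of $P_\X$, and estimate this function by functional ridge regression.
Related rates are known for distribution regression~\citep{szabo2016} and for functional linear regression with discretely observed curves, where \citet{yan2026} find minimax rates with phase transitions in the number of points per curve.
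For general Lipschitz operators, polynomial rates are impossible~\citep{brugiapaglia2026}.
\citet{dwork2025} characterize the number of domains for a different task, that of finding one classifier that works on most domains.

\subsection{Known Shifts and Convex Models}

Covariate shift~\citep{shimodaira2000}, label shift~\citep{lipton2018}, latent subgroup shift~\citep{alabdulmohsin2023,tsai2024} and empirical Bayes models~\citep{robbins1956} each have their own estimators.
\citet{mansour2008} combine source predictors with density-dependent weights when the target is a mixture of the sources.
\citet{jeong2024} fit weights on source data sets by regression, under a model of random shifts.
Our predictor has a similar form.

In a known convex model, affine estimators of a linear functional are minimax up to a constant~\citep{donoho1991,polyanskiy2019}, and ratios of linear functionals can be estimated by bisection~\citep{juditsky2020}.
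Lemma~\ref{lem:linear} uses the duality behind these results, after a reduction that turns the ratio into two least squares problems.
Lemma~\ref{lem:weights} adapts the random design analysis of ridge regression~\citep{hsu2014} to the classical use of a repeated measurement as an instrument.
Theorem~\ref{thm:class} uses the tests between convex sets of Le Cam and Birg\'e, in the form of \citet{goldenshluger2015}.

\section{Problem}

The linear Ansatz of \citet{holzleitner2023} leaves two issues open.
The first is its scope.
Already under label shift, Bayes' rule makes $f_P$ a nonlinear function of $P_\X$, and Remark~\ref{rem:ansatz} shows that this is typical.
The second is the sample complexity.
Their bound assumes that the errors made within a domain are unbiased and independent of its empirical embedding.
It also assumes that a compact covariance operator is coercive, which cannot hold on an infinite-dimensional space.
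So it does not settle how $N$, $n$ and $m$ trade off.

We look for an algorithm that covers the standard shifts without being told which one holds, and whose sample complexity is matched by lower bounds for all algorithms.

\section{Summary of Results}

\subsection{Mixture Ansatz}

We describe a domain with density $p$ and regression function $f$ by the pair $(p,q)$, where $q:=pf$.
Mixing domains corresponds to taking convex combinations of pairs.
A \textit{family} $\D$ is a set of such pairs, and it is \textit{mixture-closed} if it is convex.
Our Ansatz is that the pairs $(p,\,p\,g^*(P_\X))$ produced by the environment lie in a mixture-closed family that is unknown to the learner.

The benchmark is an oracle that knows $\D$, sees $m$ unlabeled target inputs, and uses the best estimator for each query point:\footnote{If the integrand is not measurable, take the upper integral.}
\begin{align}\label{eq:opt}
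\OPT_m(\D):=\int_\X\ \inf_{T:\X^m\to\R}\ \sup_{(p,q)\in\D}\ \Ex_{x_1,\ldots,x_m\sim p}\Big(T(x_1,\ldots,x_m)-\frac{q(x)}{p(x)}\Big)^2\diff x .
\end{align}

\begin{remark}\label{rem:ansatz}
If $\D$ is mixture-closed and $p$ determines $q$, then $p\mapsto q$ is affine.
Suppose that $p\mapsto f$ is affine too.
Along a segment of $\D$, the quadratic term of $pf$ must then vanish, so $(p(x)-p'(x))(f(x)-f'(x))=0$ for any two members.
It follows that, at each $x$, either the density or the regression function is the same throughout $\D$.
Thus an Ansatz that is linear in $f$ allows only covariate shift wherever the density varies.
\end{remark}

\subsection{New Algorithm}\label{sec:alg}

Fix orthonormal functions $\phi_1\equiv1,\phi_2,\ldots$ in $L^2(\X)$, integers $k,r\ge1$ and a positive diagonal $k\times k$ matrix $\Lambda$.
Let $\Phi:=(\phi_1,\ldots,\phi_k)^\top$, let $1/B$ be a lower bound on the densities, and let $\clip$ denote projection onto $[-1,1]$.
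Take two disjoint blocks of $n_0:=\lfloor n/2\rfloor$ examples from each source sample.
\begin{enumerate}
\item Let $\widehat u_i$ and $\widehat u_i'$ be the means of $\Phi$ over the first and second block of domain $i$, and let $\widehat u_T$ be its mean over the target sample. From the second block $(x_t,y_t)_{t\le n_0}$, compute
\[
\widehat p_i:=\frac1{n_0}\sum_{t}\sum_{l\le r}\phi_l(x_t)\phi_l,\qquad
\widehat q_i:=\frac1{n_0}\sum_{t}\sum_{l\le r}y_t\phi_l(x_t)\phi_l .
\]
\item Compute signed weights, set to zero if the inverse does not exist:
\begin{align}\label{eq:weights}
w_i:=\frac1N\,\widehat u_T^\top(\widehat\Sigma+\Lambda)^{-1}\widehat u_i,\qquad
\widehat\Sigma:=\frac1N\sum_{i=1}^N\widehat u_i\,\widehat u_i'^{\top}.
\end{align}
\item Put $\widehat p:=\sum_iw_i\widehat p_i$ and $\widehat q:=\sum_iw_i\widehat q_i$. Let $\bar p,\bar q$ be the unweighted averages of the $\widehat p_i,\widehat q_i$, and let $\widehat f_0:=\clip(\bar q/\max(\bar p,1/B))$ be the pooled predictor. Predict
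\[
\widehat g(\widehat P_\X^T)(x):=\begin{cases}\clip\big(\widehat q(x)/\widehat p(x)\big)&\text{if }|\widehat p(x)|\ge 1/(2B),\\ \widehat f_0(x)&\text{otherwise.}\end{cases}
\]
\end{enumerate}
The algorithm solves one $k\times k$ linear system and never refers to $\D$.

\subsection{Finite Sample Error Bound}

Consider $K$ input values, and suppose for simplicity that $f_P=g^*(P_\X)$.
Once $N$ exceeds $m+K(1+m/n)^2$ by a logarithmic factor, every mixture-closed family with densities in $[1/B,B]$ satisfies
\begin{align}\label{eq:summary}
\Ex\,\Delta_m(\widehat g)=\mathcal O\Big(\OPT_m(\D)+\frac{K^2}{Nn}\Big(1+\frac mn\Big)+\frac1N\Big).
\end{align}
The constant depends only on $B$.
In the range of Theorem~\ref{thm:finite}, neither the second term nor the requirement $N\gtrsim m$ can be improved.
In particular, when source samples are smaller than the target sample, halving their size multiplies the second term by about four.

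\section{Finite Sample Error Bound}

This section gives the assumptions and the formal statements.
The proofs are in Section~\ref{sec:proofs}.

\subsection{Notation}

We write $\norm\cdot$ for the $L^2(\X)$ norm or the operator norm, and $|\cdot|$ for the Euclidean norm.
The projection onto $\operatorname{span}(\phi_1,\ldots,\phi_r)$ is $\Pi_r$, and
\[
a_r:=\sup_{(p,q)\in\D}\big(\norm{p-\Pi_rp}^2+\norm{q-\Pi_rq}^2\big).
\]
For a domain drawn from $E$, put $f:=g^*(P_\X)$, $q:=pf$ and $u:=\int\Phi\,p\diff x$.
We fix versions of $p$ and $f$ that are defined everywhere and jointly measurable in $(P_\X,x)$.
Let $f_0(x):=\Ex q(x)/\Ex p(x)$, and let $D(x)\le2$ be the essential supremum of $|f(x)-f_0(x)|$ over domains.
For a square-integrable real function $h$ of $P_\X$, define
\[
J(h):=\min_{\theta\in\R^k}\ \Ex(h-\theta^\top u)^2+\theta^\top\Lambda\theta .
\]
Note that $\sqrt J$ is a seminorm.
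Unless stated otherwise, $c,C>0$ depend only on $B$ and may change from line to line.
Finally, $N':=\lfloor N/(C_1\log^2(2N))\rfloor$, where the constant $C_1=C_1(B)$ is fixed in the proof of Lemma~\ref{lem:weights}.

\subsection{Assumptions}

\paragraph*{Assumptions from Related Works}
\begin{enumerate}[label=(A\arabic*)]
\item \textit{Bounded densities:} $1/B\le p\le B$ for all $(p,q)\in\D$, where $B\ge2$.
\item \textit{Functional noise:} $\Ex[\norm{f_P-g^*(P_\X)}^2\mid P_\X]\le\tau^2$ almost surely.
\item \textit{Bounded basis:} $|\phi_j|\le\sqrt2$ for all $j$.
\end{enumerate}

\paragraph*{Our Assumptions}
\begin{enumerate}[label=(M\arabic*)]
\item \textit{Closure under mixing:} $\D$ is convex and contains $(p,\,p\,g^*(P_\X))$ almost surely.
\item \textit{Parameters:} $n\ge2$, and $\Lambda\succeq\lambda I$ for some $\lambda>0$ with $\lambda\ge1/m$. Moreover, $k(1+\frac1{n\lambda})^2\le N'$, and $u^\top\Lambda^{-1}u\le N'$ almost surely.
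\end{enumerate}

\begin{remark}
Assumption (A1) is the norm equivalence assumed by \citet{holzleitner2023}.
Assumption (A2) always holds with $\tau=1$.
Assumption (A3) holds for the real Fourier bases of $\{1,\ldots,K\}$ and $[0,1]^d$, which we use on these spaces together with the uniform measure.
Assumption (M1) excludes no environment, since one may take a convex hull.
It only determines the benchmark.
\end{remark}

\subsection{Preliminaries}

The first lemma says that the weights carry any nearly linear function of the marginal from the sources to the target, although no marginal is observed.

\begin{lemma}\label{lem:weights}
Assume (A1), (A3), (M1) and (M2).
There are an event $\Omega$ of probability at least $1-1/N$ and a function $\kappa(P_\X)\ge0$ with $\Ex\kappa\le Ck(1+\frac1{n\lambda})$ such that the following holds.
Let $\widehat h_i$ be the value of a fixed bounded statistic on the second block of domain $i$, with conditional mean $h(P_\X^{(i)})$ and conditional variance $V(P_\X^{(i)})$ given $P_\X^{(i)}$.
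Then
\[
\Ex\,\mathbf 1_\Omega\Big(\sum_iw_i\widehat h_i-h(P_\X^T)\Big)^2\le C\,J(h)+\frac CN\,\Ex[\kappa V].
\]
\end{lemma}

\begin{lemma}\label{lem:risk}
Assume (A1)--(A3), (M1) and (M2), and put
$\mathcal J(x):=J\big(q(x)-f_0(x)p(x)\big)+D(x)^2J\big(p(x)\big)$.
Then
\[
\Ex\,\Delta_m(\widehat g)\le C\Big(\int\mathcal J(x)\diff x+a_r+\frac kN\Big(1+\frac1{n\lambda}\Big)\Big(\frac rn+\tau^2\Big)+\frac1N\Big).
\]
\end{lemma}

Closure under mixing enters through the next lemma.
The density $p(x)$ can be much harder to estimate than the ratio $q(x)/p(x)$, as covariate shift shows.
In a mixture-closed family this happens only where the ratio is nearly constant, and the factor $D(x)^2$ compensates for it.

\begin{lemma}\label{lem:linear}
Assume (A1) and (M1).
Let $\Lambda=I/m$, and suppose that $\norm{p-\Pi_kp}^2\le1/m$ on $\D$.
Then $\int\mathcal J(x)\diff x\le C\,\OPT_m(\D)$.
\end{lemma}

\subsection{Convergence Rates Results}

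Lemmas~\ref{lem:risk} and~\ref{lem:linear} give the main result.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Assume (A1)--(A3) and (M1), and let $n\ge2$.
Choose $\Lambda=I/m$, and choose $k$ such that $\norm{p-\Pi_kp}^2\le1/m$ on $\D$.
If $N'\ge Bm+k(1+m/n)^2$, then the algorithm of Subsection~\ref{sec:alg} satisfies
\[
\Ex\,\Delta_m(\widehat g)\le C\Big(\OPT_m(\D)+a_r+\frac kN\Big(1+\frac mn\Big)\Big(\frac rn+\tau^2\Big)+\frac1N\Big).
\]
\end{theorem}

On a finite space we take $k=r=K$ and obtain Eq.~\eqref{eq:summary}.
The resulting number of domains is optimal up to logarithms.

\begin{theorem}[Number of domains]\label{thm:finite}
Let $\X=\{1,\ldots,K\}$ with $K\ge4$.
For every sufficiently large $C_0$ there are $c,C>0$, depending only on $B$ and $C_0$, with the following property.
Let $n\ge2$, $\varepsilon\le c/\log K$ and $C\max(K,1/\varepsilon)\le m\le K/\varepsilon$.
Consider all environments with $\tau=0$ that satisfy (A1) and (M1) for some family with $\OPT_m(\D)\le\varepsilon$.
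The least $N$ for which some algorithm has expected excess risk at most $C_0\varepsilon$ on all of them lies between $cN^\circ$ and $CN^\circ\log^2N^\circ$, where
\[
N^\circ:=m+\frac{K^2(n+m)}{n^2\varepsilon}.
\]
\end{theorem}

The upper end $K/\varepsilon$ of the range is the usual cost of learning the target from labeled examples alone.

Next, let $\X=[0,1]^d$ and order the Fourier basis by frequency.
Fix smoothness indices $s\ge t>0$ and constants $R\ge2$, $L\ge1$, and put $\alpha:=d/(2s)$ and $\beta:=d/(2t)$.
Let $\mathfrak E$ be the set of environments with $\tau=0$ that satisfy (A1) and (M1) for some family whose members obey
\begin{align}\label{eq:smooth}
\sum_jj^{1/\alpha}\ip{p,\phi_j}^2\le R^2,\qquad
\sum_jj^{1/\beta}\ip{q,\phi_j}^2\le R^2,\qquad
\norm{q-q'}\le L\norm{p-p'} .
\end{align}
The first two conditions define periodic Sobolev balls of orders $s$ and $t$.
The third, \textit{stability}, says that domains with close marginals are close.
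Nothing is assumed about how $E$ is spread over the family.

\begin{theorem}[Minimax rate]\label{thm:smooth}
For $N\ge1$, $n\ge2$ and $1\le m\le\infty$, put
\[
\varepsilon(N,n,m):=\frac1N\sum_{j=1}^Nj^{-1/\alpha}+(Nn)^{-\frac1{1+\alpha+\beta}}+(Nn^2)^{-\frac1{2+2\alpha+\beta}}+m^{-\frac1{1+\alpha}} .
\]
With constants that depend only on $d,s,t,R,L,B$,
\[
c\,\varepsilon(N,n,m)\le\inf_{\text{algorithms}}\ \sup_{E\in\mathfrak E}\ \Ex\,\Delta_m(g)\le C\log^2(2N)\,\varepsilon(N,n,m).
\]
The algorithm of Subsection~\ref{sec:alg} attains the upper bound.
\end{theorem}

The first term has order $N^{-\min(1,2s/d)}$, with an extra logarithm if $2s=d$.
For $m=\infty$ the theorem gives the rate for the idealized risk.
The last term does not involve $t$, so the target sample need not be large enough to resolve the predictor.

For labels in $\{\pm1\}$, define $\OPT_m^{01}(\D)$ as in Eq.~\eqref{eq:opt}, with $T$ taking values in $\{\pm1\}$ and with the loss $|q(x)|\,\mathbf 1\{T\ne\operatorname{sign}q(x)\}$.
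The integral of this loss over $x$ is the excess misclassification probability.

\begin{theorem}[Classification without density bounds]\label{thm:class}
Let $\X=\{1,\ldots,K\}$ and $n\ge m+1$, and assume only (M1).
Consider the models $x\mapsto\operatorname{sign}\int W(x,x')\diff\widehat P_\X(x')$ with $W\in\R^{K\times K}$.
In each source domain, use $m$ inputs to form $\widehat P_\X$ and one further example to score the model.
A model with the fewest errors has expected misclassification probability at most that of $\operatorname{sign}g^*$ plus
\[
48\,\OPT_m^{01}(\D)+CK/\sqrt N ,
\]
where $C$ is an absolute constant.
\end{theorem}

Theorem~\ref{thm:oracle} uses convexity, and it uses a benchmark with the supremum inside the integral.
Neither can be given up.

\begin{theorem}[Exponential lower bound]\label{thm:exp}
Let $0<\eta\le1/4$, let $K\ge64/\eta^2$ be even, and put $m:=\lceil K/\eta\rceil$.
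Let $N\le\frac14e^{\eta^2K/16}$.
For every algorithm there is a finite family $\mathcal V$ on $\{1,\ldots,K\}$, satisfying (A1) with $B=2$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\OPT_m(\mathcal V)\le\eta$;
\item some rule based on $m$ unlabeled inputs has expected squared $L^2(P_\X)$ error at most $48\eta$ on every member of the convex hull of $\mathcal V$;
\item the algorithm has expected excess risk at least $1/16$ when $E$ is uniform on $\mathcal V$, even if it is given the source distributions and the target marginal exactly.
\end{enumerate}
\end{theorem}

\section{Examples}

The same algorithm is run in the three examples below. In each, we assume (A1).

\paragraph*{Covariate Shift}
All domains share one regression function, so $\OPT_m(\D)=0$.
The bound of Theorem~\ref{thm:oracle} then consists of the approximation error $a_r$ and terms that vanish as $N\to\infty$, even for fixed $m$.

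\paragraph*{Label Shift and Latent Subgroups}
Let $\D$ be the convex hull of finitely many pairs $(p_h,q_h)$ with linearly independent $p_h$.
If $(p_h^*)$ is the dual basis of $(p_h)$, then the mixing weights are $\ip{p_h^*,p}$, and the oracle can estimate them by sample means.
Hence $\OPT_m(\D)=\mathcal O(1/m)$.
Given enough domains, the algorithm attains this rate without knowing the components, their number, or the subgroup of any example.

\paragraph*{Empirical Bayes with Unknown Noise}
Let $\xi\in[0,1)$ have an arbitrary distribution that depends on the domain.
Let $y=\cos(2\pi\xi)$, and let $x$ be $\xi$ plus Gaussian noise of fixed variance $v$, modulo one.
With $\gamma_j:=e^{-2\pi^2vj^2}$, the complex Fourier coefficients satisfy $|p_j|,|q_j|\le\gamma_j$ and
\[
q_j=\frac12\Big(\frac{\gamma_j}{\gamma_{j-1}}\,p_{j-1}+\frac{\gamma_j}{\gamma_{j+1}}\,p_{j+1}\Big).
\]
This operator is unbounded.
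Truncating at $|j|=\mathcal O(\sqrt{\log m})$ and inserting empirical coefficients gives $\OPT_m(\D)\le m^{-1}e^{\mathcal O(\sqrt{\log m})}$.
Theorem~\ref{thm:oracle} with $k=r=\mathcal O(\sqrt{\log m})$ yields excess risk $m^{-1+o(1)}$ from $(m+m^2/n^2)\operatorname{polylog}(m)$ domains.
The algorithm is told neither the form of the noise nor that the task is a denoising problem.

\section{Conclusion and Future Work}

A mixture-closed shift can be learned from polynomially many domains with two examples each, at a constant-factor loss against the pointwise oracle.
Linear functional regression suffices for this when it is applied to the density and the label-weighted density, whose ratio is the predictor.

Several questions remain open.
Our upper and lower bounds differ by a squared logarithm, and Theorem~\ref{thm:finite} does not cover $m>K/\varepsilon$.
We prove no matching lower bound for $\tau>0$.
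Finally, shifts such as translations of the inputs are not mixture-closed, and the oracle for their convex hull may be poor.
Theorem~\ref{thm:exp} shows that a general guarantee for non-convex families needs some other structure.

\section{Proofs}\label{sec:proofs}

We write $H^2(\mu,\nu):=\int(\sqrt{\diff\mu}-\sqrt{\diff\nu})^2$.
Recall that $H^2$ is subadditive over products and that $\mathrm{TV}\le H$~\citep[Section~2.4]{tsybakov2009}.
Any estimator $T$ satisfies
\begin{align}\label{eq:twopoint}
\Ex_\mu(T-a)^2+\Ex_\nu(T-a')^2\ge\tfrac12(a-a')^2\big(1-\mathrm{TV}(\mu,\nu)\big),
\end{align}
as one sees by integrating against $\min(\mu,\nu)$.

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Put $\Sigma:=\Ex uu^\top$ and $S:=\Sigma+\Lambda$.
For one domain, let $v,v',\bar v$ be the images of $\widehat u,\widehat u',u$ under $S^{-1/2}$.
Then $|\bar v|^2\le N'$ and $\Ex\bar v\bar v^\top\preceq I$.
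Given $P_\X$, the inputs of the first block are independent of the second block.
By (A1), $\int\Phi\Phi^\top p\diff x\preceq BI$.
So $v$ and $v'$ have conditional mean $\bar v$ and conditional covariance at most $\nu I$, where $\nu:=B/(n_0\lambda)\le3B/(n\lambda)$.
Define $\kappa:=|\bar v|^2+k\nu$.
By (M2),
\begin{align}\label{eq:kappa}
\Ex[|v|^2\mid P_\X]\le\kappa\le CN',\qquad \Ex\kappa\le k(1+\nu),\qquad \nu\,\Ex\kappa\le CN'.
\end{align}

\textbf{Step 1: the event $\Omega$.}
Let $X:=vv'^\top$, so that $\Ex X=S^{-1/2}\Sigma S^{-1/2}$.
By Eq.~\eqref{eq:kappa}, $\Ex\norm X^2\le CN'^2$, and
\[
\Ex XX^\top\preceq\Ex\big[\kappa(\bar v\bar v^\top+\nu I)\big]\preceq CN'I .
\]
The same bound holds for $\Ex X^\top X$.

A sum of $n_0$ independent centered vectors of norm at most $M$ has norm at least $z$ with probability at most $2\exp(-z^2/(2n_0M^2))$~\citep{pinelis1994}.
Here $|\Phi-u|^2\le8k$.
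Put $\ell:=\log(2N)$, and let $F$ be the event that both $|v-\bar v|^2$ and $|v'-\bar v|^2$ are at most $64k\ell/(n_0\lambda)$.
Then $\Pr(F^c)\le4(2N)^{-4}$, and $\norm X\le C\ell N'$ on $F$.
By the Cauchy--Schwarz inequality, $\norm{\Ex X\mathbf 1_{F^c}}\le CN'/N^2$, which is at most $1/4$ for large $C_1$.

The matrix Bernstein inequality~\citep[Theorem~1.6]{tropp2012} states the following.
If independent centered $k\times k$ matrices $Y_i$ have norm at most $M$, and both $\sum_i\Ex Y_iY_i^\top$ and $\sum_i\Ex Y_i^\top Y_i$ have norm at most $\varsigma$, then $\Pr(\norm{\sum_iY_i}\ge z)\le2k\exp\big(-z^2/(2\varsigma+2Mz/3)\big)$.
Apply it to the centered matrices $X_i\mathbf 1_{F_i}$ with $z=N/4$, $M=C\ell N'$ and $\varsigma=CNN'$.
The resulting probability is at most $2ke^{-cC_1\ell}$.
Since $k\le N'$, for large $C_1$ the event
\[
\Omega:=\big\{\norm{S^{-1/2}(\widehat\Sigma-\Sigma)S^{-1/2}}\le1/2\big\}
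\]
has probability at least $1-1/N$.
On $\Omega$, the matrix $Q:=S^{-1/2}(\widehat\Sigma+\Lambda)S^{-1/2}$ is invertible and $\norm{Q^{-1}}\le2$.

\textbf{Step 2: the coefficient vector.}
On $\Omega$ we have $\sum_iw_i\widehat h_i=\widehat u_T^\top\widehat\theta$, where $\widehat\theta:=(\widehat\Sigma+\Lambda)^{-1}\frac1N\sum_i\widehat u_i\widehat h_i$.
Let $\theta$ attain $J(h)$, and put $e:=h-\theta^\top u$.
The first-order condition is $\Ex[ue]=\Lambda\theta$.
Hence $Z_i:=v_i(\widehat h_i-\theta^\top\widehat u_i')$ has mean $S^{-1/2}\Lambda\theta$, and
\[
QS^{1/2}(\widehat\theta-\theta)=\frac1N\sum_i(Z_i-\Ex Z_i).
\]
Given $P_\X$, the scalar factor in $Z_i$ is independent of $v_i$.
It has mean $e$ and variance at most $2V+2B|\theta|^2/n_0\le2V+2\nu J(h)$.
By Eq.~\eqref{eq:kappa},
\[
\Ex\,\mathbf 1_\Omega|S^{1/2}(\widehat\theta-\theta)|^2\le\frac4N\,\Ex\big[\kappa\,(e^2+2V+2\nu J(h))\big]\le CJ(h)+\frac8N\Ex[\kappa V].
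\]

\textbf{Step 3: the target.}
The target is independent of the sources.
Since $\lambda\ge1/m$, we have $\Ex\widehat u_T\widehat u_T^\top\preceq\Sigma+(B/m)I\preceq BS$ and
$\Ex(\theta^\top\widehat u_T-h(P_\X^T))^2\le\Ex e^2+B|\theta|^2/m\le BJ(h)$.
Writing the error as $\widehat u_T^\top(\widehat\theta-\theta)+(\theta^\top\widehat u_T-h(P^T_\X))$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Fix $x$ and suppress it.
Let $p,q,f$ belong to the target, and put $h:=q-f_0p$.
Then
\[
\widehat q-f\widehat p=(\widehat q-f_0\widehat p-h)-(f-f_0)(\widehat p-p).
\]
If $|\widehat p|\ge1/(2B)$, the prediction error is at most $2B|\widehat q-f\widehat p|$.
Otherwise $2B|\widehat p-p|\ge1$, and the error is at most $|\widehat f_0-f_0|+D$.
In both cases, almost surely,
\begin{align}\label{eq:ratio}
|\widehat g(\widehat P_\X^T)-f|\le2B\,|\widehat q-f_0\widehat p-h|+2BD\,|\widehat p-p|+|\widehat f_0-f_0|.
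\end{align}

Apply Lemma~\ref{lem:weights} to the statistics $\widehat q_i(x)-f_0(x)\widehat p_i(x)$ and $D(x)\widehat p_i(x)$.
Their conditional means are $\Pi_rq(x)-f_0(x)\Pi_rp(x)$ and $D(x)\Pi_rp(x)$.
Since $J(h')\le2J(h)+2\Ex(h-h')^2$ for all $h,h'$, removing the projections costs at most $Ca_r$ after integration over $x$.
The law of total variance and (A2) give
\[
\Ex\big[\norm{\widehat q_i-\Pi_rq}^2\mid P_\X\big]\le Br/n_0+B^2\tau^2,\qquad
\Ex\big[\norm{\widehat p_i-\Pi_rp}^2\mid P_\X\big]\le Br/n_0 .
\]
Thus the conditional variances of both statistics integrate over $x$ to at most $C(r/n+\tau^2)$.
This bounds the contribution of the first two terms of Eq.~\eqref{eq:ratio} on $\Omega$.

For the third term, $|\widehat f_0-f_0|\le B|\bar q-\Ex q|+B|\bar p-\Ex p|$.
So $\Ex\norm{\widehat f_0-f_0}^2\le C(a_r+(1+r/n)/N)$.
Finally, use $p\le B$ in Eq.~\eqref{eq:excess}, and note that $\Omega^c$ contributes at most $4/N$.
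\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Fix $x$, and let $\rho$ be the integrand of Eq.~\eqref{eq:opt} at $x$.
Put $\omega:=\sqrt{8\rho}$ and $\delta:=(2Bm)^{-1/2}$.
Call two members of $\D$ \textit{close} if $\norm{p-p'}\le\delta$.
Outside norms, all functions below are evaluated at $x$.

\textbf{Step 1: close members have close ratios.}
For close members, the Kullback--Leibler divergence between the laws of $m$ inputs is at most $mB\delta^2=1/2$.
By Pinsker's inequality, their total variation distance is at most $1/2$.
Eq.~\eqref{eq:twopoint} gives $|f-f'|\le\omega$.
Let $\bar D$ be the oscillation of $f$ over $\D$.
Subdividing segments of $\D$ gives $\bar D\le C\omega\sqrt m$.
Since $f_0$ lies between the infimum and the supremum of $f$, we have $|f-f_0|\le\bar D$ on $\D$ and $D\le\bar D$.

\textbf{Step 2: mixing with a third member.}
Let $(p,q)$ and $(p',q')$ be close, and let $(p'',q'')$ be any member of $\D$.
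The midpoints of the third member with each of the first two are close.
By Step~1, their ratios differ by at most $\omega$.
This difference equals
\[
\frac{q+q''}{p+p''}-\frac{q'+q''}{p'+p''}=\frac{p''(p-p')(f-f'')}{(p+p'')(p'+p'')}+\frac{p'(f-f')}{p'+p''}.
\]
The last term is at most $\omega$ in absolute value.
By (A1), $|p-p'|\,|f-f''|\le8B^3\omega$.
The supremum of $|f-f''|$ over the third member is at least $\bar D/2$.
Hence, for close members,
\[
\bar D\,|p-p'|\le C\omega,\qquad
|p(f-f_0)-p'(f'-f_0)|\le\bar D\,|p-p'|+B|f-f'|\le C\omega .
\]

\textbf{Step 3: duality.}
Let $h$ be either $q-f_0p$ or $\bar Dp$.
In both cases $h$ is affine on $\D$ and changes by at most $C\omega$ between close members.
Scaling along segments gives $|h-h'|\le C\omega\max(1,\norm{p-p'}/\delta)$ for any two members.
As $\norm{p-p'}\le|u-u'|+2/\sqrt m$, there is a constant $C_2$ with
\[
h-h'\le C_2\,\omega\,(1+\sqrt m\,|u-u'|).
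\]
The set of differences $(u-u',h-h')$ is bounded, convex and symmetric in $\R^{k+1}$.
By the minimax theorem,
\[
\min_{|\theta|\le C_2\omega\sqrt m}\ \sup\big[(h-h')-\theta^\top(u-u')\big]
=\sup\big[(h-h')-C_2\omega\sqrt m\,|u-u'|\big]\le C_2\omega .
\]
So for some such $\theta$, the function $h-\theta^\top u$ stays within $C_2\omega$ of its value $b_0$ at a fixed member.
We have $|b_0|\le B\bar D+\sqrt B|\theta|\le C\omega\sqrt m$.
Since $u_1=1$, adding $b_0$ to the first coordinate of $\theta$ shows that $J(h)\le C\omega^2$.
Thus $\mathcal J(x)\le C\rho$, and we integrate over $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Since $|u|^2\le\norm p^2\le B$, assumption (M2) holds with $\lambda=1/m$.
Combine Lemmas~\ref{lem:risk} and~\ref{lem:linear}.
\end{proof}

The lower bounds in Theorems~\ref{thm:finite} and~\ref{thm:smooth} rest on two constructions.
In both, labels lie in $\{\pm1\}$, and distinct domains have distinct marginals, so $\tau=0$.

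\begin{lemma}[Rare domains]\label{lem:rare}
Let $M\le2N$ and $\delta_2,\ldots,\delta_{M+1}\in(0,1/4]$.
For signs $\zeta_j$, let the environment give probability $1/(2N)$ to each pair $(1+\delta_j\phi_j,\ \zeta_j\delta_j\phi_j)$ and the rest to $(1,0)$.
The convex hull $\D$ of these pairs satisfies (A1), is stable with $L=1$, and has $\OPT_m(\D)\le64M/m$.
Every algorithm has, for some choice of signs, expected excess risk at least $\sum_j\delta_j^2/(8N)$.
\end{lemma}

\begin{proof}
On $\D$ we have $1/2\le p\le2$, $p=1+\sum_j\ip{p,\phi_j}\phi_j$ and $q=\sum_j\zeta_j\ip{p,\phi_j}\phi_j$, with sums over $2\le j\le M+1$.
This gives stability.
Empirical coefficients yield unbiased estimates $\check p,\check q$ of $p(x),q(x)$ with variance at most $4M/m$.
The error of $\check q/\max(\check p,1/2)$ is at most $2|\check q-q|+2|\check p-p|$, which gives the bound on $\OPT_m$.

Now draw the signs uniformly.
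With probability at least $1/2$, pair $j$ is not among the sources.
In that case the data say nothing about $\zeta_j$, and the expected loss on this pair is at least $\int\delta_j^2\phi_j^2/p\diff x\ge\delta_j^2/2$.
\end{proof}

For the second construction, let $\chi_1,\ldots,\chi_k,\psi_1,\ldots,\psi_r$ be functions of unit norm with pairwise disjoint supports, each of measure at most $1/2$.
Suppose that $\int\chi_j=0$, $\chi_j^2\le bk$ and $\psi_l^2\le br$ for some $b$.
Let $\varepsilon,\sigma>0$ satisfy $\varepsilon/k\le\sigma\le1/(4bk)$, and put $\gamma:=\sqrt{\varepsilon/(kr)}$.
For $A\in\{\pm1\}^{r\times k}$ and $z\in\{\pm1\}^k$, define
\begin{align}\label{eq:hidden}
p_z:=1+\sqrt\sigma\sum_jz_j\chi_j,\qquad q_{A,z}:=\gamma\sum_l(Az)_l\psi_l .
\end{align}
Call $z$ \textit{admissible} for $A$ if $|\gamma(Az)_l|\le1/(2\sqrt{br})$ for all $l$.
Let $E_A$ draw $z$ uniformly from the admissible vectors.
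By Hoeffding's inequality, a uniform $z$ is inadmissible with probability at most $\pi_0:=2re^{-1/(8b\varepsilon)}$.
We assume $\pi_0<1$.

\begin{lemma}[Hidden matrix]\label{lem:hidden}
Let $\mathcal A$ contain all but a fraction $\pi_1<1$ of the sign matrices, and suppose that
\begin{align}\label{eq:budget}
N\cdot\frac{n\varepsilon}{kr}\cdot\min(1,n\sigma)\le\frac1{128}.
\end{align}
Then, for every $m\le\infty$, every algorithm has expected excess risk at least
\[
\varepsilon/2-(2+2\varepsilon k)\big(\pi_1+(N+1)\pi_0\big)
\]
under $E_A$ for some $A\in\mathcal A$.
\end{lemma}

\begin{proof}
\textbf{Step 1: an auxiliary experiment.}
Draw $A$ and all $N+1$ vectors $z$ uniformly.
Generate labels after clipping each coefficient $\gamma(Az)_l$ to the admissible interval.
Let $U_l$ be the support of $\psi_l$, and let $U:=\bigcup_lU_l$.
Score a predictor by its squared $L^2(U)$ distance to the unclipped function $q_{A,z}$ of the target.
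This score is at most $2+2\varepsilon k$.

Given $A\in\mathcal A$ and the admissibility of all $N+1$ vectors, the experiment is that of $E_A$.
Since $p_z=1$ on $U$, the score is then at most the loss in Eq.~\eqref{eq:excess}.
It therefore suffices to show that the expected score is at least $\varepsilon/2$.

By Jensen's inequality we may average the predictor over the target sample, so that it depends only on the source data and the target's $z$.
The functions $(z,x)\mapsto z_j\psi_l(x)$ are orthonormal.
By Bessel's inequality, the expected score is at least $\gamma^2\sum_{l,j}\Ex(\widehat A_{lj}-A_{lj})^2$, for estimators $\widehat A_{lj}$ based on the source data.

\textbf{Step 2: the information about one entry is a product.}
Fix $(l,j)$ and reveal all other entries of $A$.
For each source domain, also reveal the coordinates of $z$ other than $z_j$, and which of its inputs lie in $U_l$.
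The revealed variables are independent of $A_{lj}$ and of the coordinates $z_j$.

Consider one domain, given the revealed variables and $z_j$.
Its examples outside $U_l$ have a law $\mu_{z_j}$.
Independently, its examples inside $U_l$ have a law $\nu_{z_jA_{lj}}$.
Write $\mu_\pm=(1\pm F)\bar\mu$ and $\nu_\pm=(1\pm F')\bar\nu$, where $\bar\mu$ and $\bar\nu$ are the midpoints.
Averaging over $z_j$ gives the law $(1+A_{lj}FF')\,\bar\mu\otimes\bar\nu$.
For $|a|\le1$ we have $a^2\le(\sqrt{1+a}-\sqrt{1-a})^2\le2a^2$.
So the squared Hellinger distance between the cases $A_{lj}=\pm1$ is at most
\[
2\int F^2\diff\bar\mu\int F'^2\diff\bar\nu\le2\min\big(1,H^2(\mu_+,\mu_-)\big)\,H^2(\nu_+,\nu_-).
\]

With respect to $\diff x$ times the uniform law on labels, one example has density $p+yq\ge1/2$.
For such densities, $H^2$ is at most half the squared $L^2$ distance.
Clipping is a contraction, and $|U_l|\le1/2$, so
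\[
H^2(\mu_+,\mu_-)\le n(4\sigma+4\gamma^2r)\le8n\sigma,\qquad H^2(\nu_+,\nu_-)\le2\gamma^2n_l/|U_l| .
\]
Here $n_l$ is the number of inputs in $U_l$, and $\Ex n_l=n|U_l|$.
Averaging over the revealed variables and summing over domains gives a total squared Hellinger distance of at most $32Nn\gamma^2\min(1,n\sigma)\le1/4$.
By Eq.~\eqref{eq:twopoint}, $\Ex(\widehat A_{lj}-A_{lj})^2\ge1/2$.
The expected score is thus at least $\gamma^2kr/2=\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
In the stated range, $K(1+m/n)^2\le2N^\circ$ and $1/\varepsilon\le m\le N^\circ$.
So the upper bound follows from Theorem~\ref{thm:oracle} with $k=r=K$.

For the lower bound, first apply Lemma~\ref{lem:rare} with $\delta_j=1/4$ and $M=\min(2N,\lfloor m\varepsilon/64\rfloor)$.
Then $1\le M<K$ and $\OPT_m\le\varepsilon$.
The risk is at least $M/(128N)$, which exceeds $C_0\varepsilon$ if $N\le cm$.

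Next, use Eq.~\eqref{eq:hidden} with $k=r=\lfloor K/4\rfloor$ and functions that take the values $\pm\sqrt{K/2}$ on disjoint pairs of points, so that $b=4$.
Replace $\varepsilon$ there by $\varepsilon':=8C_0\varepsilon$, and put $\sigma:=64C_0/m$.
The range of $m$ gives $\varepsilon'/k\le\sigma\le1/(4bk)$.
On the convex hull of the support of $E_A$, the regression function vanishes outside $U$.
On $U_l$ it equals $\gamma\sigma^{-1/2}\psi_l(x)\ip{p,\sum_jA_{lj}\chi_j}$.
A sample mean estimates this with variance at most $2\gamma^2k\psi_l(x)^2/(m\sigma)$.
Hence $\OPT_m\le2\varepsilon'/(m\sigma)\le\varepsilon$ for every $A$.

If $N\le cK^2(n+m)/(n^2\varepsilon)$, then Eq.~\eqref{eq:budget} holds with $\varepsilon'$.
Take $\pi_1=0$ in Lemma~\ref{lem:hidden}.
Since $N\le K^3/\varepsilon^2$ and $\varepsilon\le c/\log K$, the subtracted term is at most $\varepsilon'/4$ for small $c$.
The risk is then at least $\varepsilon'/4>C_0\varepsilon$.
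\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\textbf{Step 1: a bounded operator.}
Since $\D$ is convex, the multiples of differences of its members form a linear space.
By stability, this space is the graph of a linear map of norm at most $L$.
Extend the map to $L^2(\X)$ without increasing its norm, and absorb the intercept using $\ip{p,1}=1$.
This gives an operator $G$ with $\norm G\le C$ and $q=Gp$ on $\D$.
The choice $\theta_j=(G\phi_j)(x)$ shows that
\[
\int J(q(x))\diff x\le\Ex\norm{G(p-\Pi_kp)}^2+\sum_{j\le k}\Lambda_{jj}\norm{G\phi_j}^2\le C(k^{-1/\alpha}+\operatorname{tr}\Lambda).
\]
The same holds for $p(x)$, with the identity in place of $G$.
Since $\sqrt J$ is a seminorm, it also holds for $\int\mathcal J$.

\textbf{Step 2: the upper bound.}
If $N'=0$, the claim follows from $\Delta_m\le4$.
Otherwise put $\eta:=C_3\,\varepsilon(N',n,m)$ for a large constant $C_3$.
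Since $\varepsilon(N',n,m)\le(N/N')\,\varepsilon(N,n,m)$, it suffices to prove the bound $C\eta$, and we may assume $\eta\le1$.
Choose
\[
k:=\lceil\eta^{-\alpha}\rceil,\qquad r:=\lceil\eta^{-\beta}\rceil,\qquad\lambda:=\eta^{1+\alpha},\qquad\Lambda_{jj}:=\lambda+R^2j^{-1/\alpha}/N'.
\]
Then $\lambda\ge1/m$, and $u^\top\Lambda^{-1}u\le N'$ by Eq.~\eqref{eq:smooth}.
Since $\beta\ge\alpha$, we also have $k(1+\frac1{n\lambda})^2\le4\eta^{-\alpha}+4\eta^{-2-3\alpha}/n^2\le N'$ for large $C_3$.
So (M2) holds.
The quantities $k^{-1/\alpha}$, $\operatorname{tr}\Lambda$, $a_r$ and $1/N$ are at most $C\eta$, and
\[
\frac{kr}{Nn}\Big(1+\frac1{n\lambda}\Big)\le\frac{4\eta^{-\alpha-\beta}}{Nn}+\frac{4\eta^{-1-2\alpha-\beta}}{Nn^2}\le8\eta .
\]
Lemma~\ref{lem:risk} and Step~1 give the claim.

\textbf{Step 3: the first term of the lower bound.}
Apply Lemma~\ref{lem:rare} with $M=N$ and $\delta_j=j^{-1/(2\alpha)}/4$.
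These environments lie in $\mathfrak E$.

\textbf{Step 4: the second and third terms.}
Let $\chi_j$ and $\psi_l$ be normalized, rescaled copies of a fixed smooth bump with integral zero.
Place them in disjoint cubes with sides of order $k^{-1/d}$ and $r^{-1/d}$, in the two halves of $[0,1]^d$.
Then $b$ is a constant.
The squared Sobolev norm of order $s$ of $\sum_jz_j\chi_j$ is at most $Ck^{1/\alpha}|z|^2$ for all $z\in\R^k$.
For integer $s$ this follows by differentiation, and for other $s$ by H\"older's inequality for the Fourier coefficients.
The analogous bound holds for the $\psi_l$.

Let $\varepsilon$ be $c'$ times the larger of the second and third terms of $\varepsilon(N,n,m)$.
Put $k:=\lfloor(c_1/\varepsilon)^\alpha\rfloor$ and $r:=\lfloor(c_1/\varepsilon)^\beta\rfloor$, where first $c_1$ and then $c'\le c_1$ are chosen small.
Then $1\le k\le r$.
All but a fraction $\pi_1\le2e^{-r}$ of the sign matrices satisfy $\norm A\le C_4\sqrt r$, for an absolute constant $C_4\ge1$~\citep[Theorem~4.4.5]{vershynin2018}.
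Let $\mathcal A$ be the set of these matrices, and put $\sigma:=C_4^2\varepsilon/k$.

For $A\in\mathcal A$, the convex hull of the support of $E_A$ is stable with constant $\gamma\norm A/\sqrt\sigma\le1$.
The squared Sobolev norms of $p_z-1$ and $q_{A,z}$ are at most $Ck^{1/\alpha}\varepsilon$ and $Cr^{1/\beta}\varepsilon$.
Both are at most $1$ for small $c_1$, so $E_A\in\mathfrak E$.
The left side of Eq.~\eqref{eq:budget} is at most
\[
C\min\big(Nn\,\varepsilon^{1+\alpha+\beta},\ Nn^2\varepsilon^{2+2\alpha+\beta}\big),
\]
which is at most $1/128$ for small $c'$.
Moreover $N$, $k$ and $r$ are bounded by powers of $1/\varepsilon$, and $\varepsilon\le c'$.
So for small $c'$ we have $\sigma\le1/(4bk)$, and the subtracted term in Lemma~\ref{lem:hidden} is at most $\varepsilon/4$.
The minimax risk is at least $\varepsilon/4$.

\textbf{Step 5: the last term.}
Let $m<\infty$ and $\varepsilon:=c'm^{-1/(1+\alpha)}$.
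Take $k$ as above, $r:=k$ and $\sigma:=\varepsilon/k$.
Consider the single environment that draws $z$ uniformly and returns $(p_z,\ \sqrt\sigma\sum_jz_j\psi_j)$.
It lies in $\mathfrak E$, and the sources are independent of the target.
Flipping one $z_j$ changes the law of the target sample by $H^2\le2m\sigma\le1/4$, for small $c'$.
By Eq.~\eqref{eq:twopoint} and Bessel's inequality, the risk is at least $k\sigma/2=\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The models are halfspaces in $\R^{K^2}$, and the sources supply $N$ independent examples from the test distribution.
For a class of VC dimension at most $K^2$, the expected uniform deviation between empirical and true errors is at most $CK/\sqrt N$~\citep[Theorem~8.3.23]{vershynin2018}.
It remains to find a good $W$.

Fix $x$, let $\rho$ be the integrand of $\OPT_m^{01}$ at $x$, and let $a>16\rho$.
We construct $\varphi=W(x,\cdot)$ with expected loss at most $3a$ at $x$ on all of $\D$.
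Letting $a\downarrow16\rho$ and averaging over $x$ then proves the theorem.

Let $\D_\pm:=\{(p,q)\in\D:\pm q(x)\ge a\}$.
Members outside these two convex sets have loss at most $a$.
If one of the sets is empty, a constant $\varphi$ suffices.
Otherwise, some test errs with probability at most $1/16$ on both sets.
Le Cam's inequality $1-\mathrm{TV}(\mu,\nu)\ge\frac12(\int\sqrt{\diff\mu\diff\nu})^2$ gives $\int\sqrt{p_+p_-}\le2^{-1/m}$ for all densities $p_\pm$ from $\D_\pm$.

The function $\int(e^{-\varphi}p_++e^\varphi p_-)$ is convex in $\varphi$ and linear in $(p_+,p_-)$, and its infimum over $\varphi$ is $2\int\sqrt{p_+p_-}$.
Put $\vartheta:=(3/4)^{1/m}$.
By the minimax theorem on the closures of the two sets of densities, some $\varphi$ makes this function at most $2\vartheta$ throughout.
After adding a constant to $\varphi$ to balance the two suprema,
\[
\int e^{-\varphi}p\le\vartheta\ \text{ on }\D_+,\qquad\int e^{\varphi}p\le\vartheta\ \text{ on }\D_- .
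\]

Let $(p,q)\in\D_+$.
By convexity there is a member $(p_-,q_-)$ with $q_-(x)=-a$, and Jensen's inequality gives $\int e^{-\varphi}p_-\ge1$.
The mixture of the two with weight $\pi:=2a/(q(x)+a)$ on $(p,q)$ lies in $\D_+$.
Hence $\int e^{-\varphi}p\le1-(1-\vartheta)/\pi$.
Since $m(1-\vartheta)\ge1/4$, Markov's inequality yields
\[
q(x)\Pr\Big(\sum_{t\le m}\varphi(x_t)\le0\Big)\le q(x)\,e^{-q(x)/(8a)}\le3a .
\]
The argument for $\D_-$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Split $\X$ into $K/2$ pairs.
Draw a random function by giving each pair the values $(1,-1)$ or $(-1,1)$, independently and uniformly.
Let $M:=\lfloor e^{\eta^2K/16}\rfloor$, and let $z_1,\ldots,z_M,z_1',\ldots,z_M'$ be independent such functions.
Put $\mathcal V:=\{(1+z_i/2,\ z_i'/2):i\le M\}$.
Call $\mathcal V$ \textit{good} if $|\ip{z_i,z_j}|\le\eta$ and $|\ip{z_i',z_j'}|\le\eta$ for all $i\ne j$.
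By Hoeffding's inequality, this fails with probability at most $2M^2e^{-\eta^2K/4}\le2e^{-8}$.

Let $\mathcal V$ be good.
For (i), select the index $j$ for which $z_j$ has the largest sample mean.
Under the $i$th member, $z_i-z_j$ has mean at least $1/4$ for $j\ne i$.
By Hoeffding's inequality, the selection fails with probability at most $Me^{-m/128}\le e^{-K/(256\eta)}\le\eta/4$.
As the squared error is at most $4$, we get $\OPT_m(\mathcal V)\le\eta$.

For (ii), let $w$ be the difference of two vectors of mixing weights, so that $\sum_i|w_i|\le2$.
Then $4\norm{q-q'}^2\le|w|^2+4\eta$ and $4\norm{p-p'}^2\ge|w|^2-4\eta$.
Hence $\norm{q-q'}^2\le\norm{p-p'}^2+2\eta$ on the convex hull.
Choose a member $(\check p,\check q)$ of the hull whose density is closest to the target histogram.
Then $\Ex\norm{\check p-p}^2\le K/m\le\eta$.
The predictor $\check q/\check p$ has expected squared $L^2(P_\X)$ error at most $12\,\Ex(\norm{\check q-q}^2+\norm{\check p-p}^2)\le48\eta$.

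For (iii), average over the random family.
Since $N\le M/2$, the target index $i$ is absent from the sources with probability at least $1/2$.
In that case $z_i'$ is independent of all that the algorithm sees, and the expected loss is at least $\int1/(4p)\diff x\ge1/6$.
So the average loss is at least $1/12$.
Families that are not good contribute at most $8e^{-8}$.
Some good family therefore has excess risk at least $1/16$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alabdulmohsin et~al.(2023)]{alabdulmohsin2023}
I.~Alabdulmohsin, N.~Chiou, A.~D'Amour, et~al.
Adapting to latent subgroup shifts via concepts and proxies.
In \emph{AISTATS}, 2023.

\bibitem[Blanchard et~al.(2011)]{blanchard2011}
G.~Blanchard, G.~Lee, and C.~Scott.
Generalizing from several related classification tasks to a new unlabeled sample.
In \emph{NeurIPS}, 2011.

\bibitem[Blanchard et~al.(2021)]{blanchard2021}
G.~Blanchard, A.~A. Deshmukh, \"U.~Dogan, G.~Lee, and C.~Scott.
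Domain generalization by marginal transfer learning.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Brugiapaglia et~al.(2026)]{brugiapaglia2026}
S.~Brugiapaglia, N.~R. Franco, and N.~H. Nelsen.
A short tour of operator learning theory: Convergence rates, statistical limits, and open questions.
arXiv:2603.00819, 2026.

\bibitem[Donoho and Liu(1991)]{donoho1991}
D.~L. Donoho and R.~C. Liu.
Geometrizing rates of convergence, II and III.
\emph{Annals of Statistics}, 19(2), 1991.

\bibitem[Dwork et~al.(2025)]{dwork2025}
C.~Dwork, L.~Hu, and H.~Shao.
How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension.
arXiv:2506.16704, 2025.

\bibitem[Goldenshluger et~al.(2015)]{goldenshluger2015}
A.~Goldenshluger, A.~Juditsky, and A.~Nemirovski.
Hypothesis testing by convex optimization.
\emph{Electronic Journal of Statistics}, 9(2), 2015.

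\bibitem[Holzleitner et~al.(2023)]{holzleitner2023}
M.~Holzleitner, S.~V. Pereverzyev, and W.~Zellinger.
Domain generalization by functional regression.
arXiv:2302.04724, 2023.

\bibitem[Hsu et~al.(2014)]{hsu2014}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
Random design analysis of ridge regression.
\emph{Foundations of Computational Mathematics}, 14(3), 2014.

\bibitem[Jeong and Rothenh\"ausler(2024)]{jeong2024}
Y.~Jeong and D.~Rothenh\"ausler.
Out-of-distribution generalization under random, dense distributional shifts.
arXiv preprint, 2024.

\bibitem[Juditsky and Nemirovski(2020)]{juditsky2020}
A.~Juditsky and A.~Nemirovski.
Near-optimal recovery of linear and $N$-convex functions on unions of convex sets.
\emph{Information and Inference}, 9(2), 2020.

\bibitem[Lipton et~al.(2018)]{lipton2018}
Z.~C. Lipton, Y.-X. Wang, and A.~Smola.
Detecting and correcting for label shift with black box predictors.
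In \emph{ICML}, 2018.

\bibitem[Mansour et~al.(2008)]{mansour2008}
Y.~Mansour, M.~Mohri, and A.~Rostamizadeh.
Domain adaptation with multiple sources.
In \emph{NeurIPS}, 2008.

\bibitem[Muandet et~al.(2013)]{muandet2013}
K.~Muandet, D.~Balduzzi, and B.~Sch\"olkopf.
Domain generalization via invariant feature representation.
In \emph{ICML}, 2013.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22(4), 1994.

\bibitem[Polyanskiy and Wu(2019)]{polyanskiy2019}
Y.~Polyanskiy and Y.~Wu.
Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens.
arXiv:1902.05616, 2019.

\bibitem[Robbins(1956)]{robbins1956}
H.~Robbins.
An empirical Bayes approach to statistics.
In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 1956.

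\bibitem[Shimodaira(2000)]{shimodaira2000}
H.~Shimodaira.
Improving predictive inference under covariate shift by weighting the log-likelihood function.
\emph{Journal of Statistical Planning and Inference}, 90(2), 2000.

\bibitem[Szab\'o et~al.(2016)]{szabo2016}
Z.~Szab\'o, B.~K. Sriperumbudur, B.~P\'oczos, and A.~Gretton.
Learning theory for distribution regression.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem[Tsai et~al.(2024)]{tsai2024}
K.~Tsai, S.~R. Pfohl, O.~Salaudeen, et~al.
Proxy methods for domain adaptation.
In \emph{AISTATS}, 2024.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
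\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Yan and Yao(2026)]{yan2026}
S.~Yan and F.~Yao.
Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality.
arXiv:2608.25468, 2026.

\end{thebibliography}

\end{document}
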